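# The Exact Regret–Violation Trade-off for Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with adversarial constraints (COCO), a learner acts before seeing a convex cost and a convex constraint. It is judged by its regret and its cumulative constraint violation (CCV) over $T$ rounds. Sinha and Vaze obtained $\tilde O(\sqrt{dT}+T^\beta)$ regret with $\tilde O(dT^{1-\beta})$ CCV in dimension $d$, and asked for matching lower bounds. We determine the optimal CCV up to an additive error that tends to zero. For every decision set of fixed dimension, every class of Lipschitz convex constraints, and every regret budget $2\sqrt T\le\rho=o(T)$, the minimax CCV equals $q(\rho/T)+o(1)$. Here $q(\delta)=O(d\ln(e/\delta))$ is the largest violation that a martingale obeying all past constraints can accumulate with probability above $\delta$. For the Constrained Expert problem we find the leading term explicitly. If $N\gg\ln T$ and $\ln N=T^{o(1)}$, the minimax CCV at regret $\sqrt{(T/2)\ln N}+T^\beta$ is $(1-\beta+o(1))\ln T\,\ln(N/\ln T)$ for each $\beta\in[1/2,1)$. For smooth constraints, a gradient policy attains $O(\sqrt T)$ regret and $O(\ln T)$ CCV independently of the dimension, and this order is optimal.

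## 1 Introduction

COCO is a repeated game on a compact convex set $\mathcal X\subset\mathbb R^d$. In round $t=1,\dots,T$ the learner picks $x_t\in\mathcal X$ and then observes a convex cost $f_t$ and a convex constraint function $g_t\ge0$. The value $g_t(x)$ is the amount by which $x$ violates the constraint of that round. We use the two standing assumptions of Sinha and Vaze [1].

**Assumption 1 (Boundedness).** All $f_t$ and $g_t$ take values in $[0,1]$ on $\mathcal X$.

**Assumption 2 (Feasibility).** The set $\mathcal X^\star=\{x\in\mathcal X:g_t(x)=0\text{ for all }t\}$ is non-empty.

Write $Q(t)=\sum_{\tau\le t}g_\tau(x_\tau)$. The performance measures are
$$\mathrm{Regret}_T(x^\star)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big)\quad(x^\star\in\mathcal X^\star),\qquad \mathrm{CCV}_T=Q(T).$$

**Goal.** Let $\mathrm{CCV}^\star_T(\rho)$ be the infimum of all $u$ for which some deterministic policy has, on every admissible input, CCV at most $u$ and regret at most $\rho$ against all of $\mathcal X^\star$. We want to determine this function. Randomization does not help in expectation, even against an oblivious adversary. Indeed, by convexity, playing the mean action increases neither measure.

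### Background and Our Contribution

The main result of [1] is that regret of order $T^\beta$, for $\beta\ge1/2$, can be combined with CCV of order $T^{1-\beta}$, up to logarithms. It is proved for experts, for Lipschitz functions in fixed dimension, and for smooth functions.

In all three settings we show that $O(\ln T)$ CCV is attainable already with $O(\sqrt T)$ regret. A trade-off remains, but for experts it appears only in the leading constant, so describing it requires more than an order of magnitude. Our results are as follows.

1. **Convex constraints (Theorem 3, the main result).** For every decision set of fixed dimension and every class of Lipschitz convex constraints,
$$\mathrm{CCV}^\star_T(\rho)=q(\rho/T)+o(1)\qquad\text{whenever }2\sqrt T\le\rho=o(T).$$
The function $q$ is defined by a martingale problem that involves no learner, costs or horizon. In particular, no policy with the same regret budget improves on the worst-case CCV of Algorithm 2 by more than $o(1)$.
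2. **Experts (Theorem 2).** An explicit policy attains the optimal leading constant of the CCV for every $\beta\in[1/2,1)$. At $\beta=1/2$ its regret also has the leading term $\sqrt{(T/2)\ln N}$ of optimally tuned Hedge.
3. **Smooth constraints (Theorem 4).** One gradient step and one projection onto $\mathcal X$ per round give dimension-free logarithmic CCV.

| Setting | Reference | Regret | CCV | Optimality of the CCV |
|---|---|---|---|---|
| Experts | [1] | $O(\sqrt{T\ln N}+T^\beta)$ | $O(T^{1-\beta}\ln N\ln T)$ | |
| Experts | [6] | $O(\sqrt{T\ln N})$ | $O(N)$ | order, for $T$ large in terms of $N$ |
| Experts | **Theorem 2** | $\sqrt{(T/2)\ln N}+T^\beta$ | $(1-\beta+o(1))\ln T\ln\frac N{\ln T}$ | leading constant |
| Dimension $d$ | [1] | $\tilde O(\sqrt{dT}+T^\beta)$ | $\tilde O(dT^{1-\beta})$ | |
| Dimension $d$ | [6, 7] | $O_d(\sqrt T)$ | $O_d(\sqrt T)$ | |
| Dimension $2$ | [4] | $O(\sqrt T)$ | $O(T^{1/3})$ | |
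| Dimension $d$ | **Theorem 3** | $2T^\beta$ | $q(T^{\beta-1})+o(1)=O(d\ln T)$ | additive $o(1)$ |
| Smooth | [1] | $O(\sqrt{MT}+T^\beta)$ | $\tilde O(MT^{1-\beta})$ | |
| Smooth | **Theorem 4** | $O(\sqrt{MT})$ | $O(M\ln T)$ | order |

*Table 1. Here $\beta\in[1/2,1)$ is fixed, $N$ is the number of experts and $M$ is the smoothness constant. The range of $N$ is given in Theorem 2.*

**Intuition for the results.** Suppose the input were drawn from a known distribution. The learner could then play the conditional mean of the final comparator. These actions form a martingale, satisfy all past constraints, and have expected regret $O(\sqrt T)$.

If the martingale exhausts the violation budget $v$, the learner must abandon it and may lose order $T$. This suggests a regret of about $\sqrt T+T\pi(v)$, where $\pi(v)$ is the largest possible probability of exhausting the budget. Markov's inequality gives $\pi(v)=O(d/v)$, which has the shape of the trade-off in [1]. The true tail decays at least exponentially. Section 4 proves that this tail governs the adversarial problem from above and from below.

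### 1.1 Prior work

Sinha and Vaze [2] obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV with an exponential Lyapunov function. Our smooth policy uses their surrogate cost, with a different scale and step size.

Gradient descent with projection onto the current feasible set [3] has CCV $O(T^{1/3})$ in the plane [4] and $O_d(\sqrt T)$ in general [6]. It can be forced to incur $\Omega(T^{(d-1)/(2d)})$ [5]. Sarkar and Chakrabartty [7] obtain $\sqrt T$ bounds with polynomial dependence on $d$.

The closest work after [1] is by Sarkar and Sinha [6]. They prove a CCV lower bound of $\Omega((\ln T)^{(d-1)/(d+1)}/\ln\ln T)$ for no-regret policies. For experts, they show that Hedge on the surviving experts has CCV $O(N)$, and that this is tight for long horizons. Our expert policy modifies theirs.

Our adversaries share a pattern with those of [6, 7], which lure the learner to a point and then forbid it. The option of stopping the input early and the reduction to deterministic policies appear in [7]. Spending accumulated negative regret is used in [7, 8] for a fixed objective.

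Building a regularizer from an extremal martingale problem is Burkholder's method, developed for online learning in [9, 11]. Rakhlin and Sridharan [10] relate unconstrained regret bounds to martingale tails. The entropy estimate in Appendix A.1 is of the kind used for Thompson sampling [12, 13].

## 2 Preliminaries: A Tail Bound for Feasible Martingales

This section and Section 4 use the following setting.

**Assumption 3 (Lipschitz functions).** The set $\mathcal X$ has Euclidean diameter at most $1$. The costs are arbitrary convex $1$-Lipschitz functions. The constraints come from a known class $\mathcal G$ of convex $1$-Lipschitz functions $\mathcal X\to[0,1]$ that contains the zero function.

Adding a constant places any such cost in $[0,1]$ without changing the regret. A problem with Lipschitz constant $G$ and diameter $D$ reduces to this form by rescaling, which multiplies our upper bounds by $GD$. The setting of [1, Theorem 3] corresponds to letting $\mathcal G$ contain all such functions.

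**Definition 1 (Feasible martingale).** A feasible martingale is a finite rooted tree with positive transition probabilities, a function from $\mathcal G$ on each edge, and a point $Y(a)\in\mathcal X$ at each node $a$, such that:

1. the point at an internal node is the mean of the points at its children;
2. every function on the path from the root to $a$ vanishes at $Y(a)$.

Let $Y_0,h_1,Y_1,\dots,h_m,Y_m$ be the points and functions along a random path, padded to a common length with zero functions. The *violation* is
$$W=\sum_{s=1}^m h_s(Y_{s-1}).$$
The martingale is *$n$-sparse* if each path carries at most $n$ nonzero functions.

Zero sets of functions in $\mathcal G$ are convex, so it suffices to check condition 2 at the leaves. Define
$$\pi(v)=\sup\Pr(W>v),\qquad q(\delta)=\inf\{v\ge0:\pi(v)\le\delta\},$$
where the supremum is over all feasible martingales. Let $\pi_n(v)$ be the supremum over the $n$-sparse ones.

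Each map $v\mapsto\Pr(W>v)$ is non-increasing and lower semicontinuous, and suprema preserve both properties. In particular, $\pi(q(\delta))\le\delta$.

**Theorem 1.** *Let $\sigma\in(0,1]$, $n=\lfloor(3/\sigma)^d\rfloor$ and $c_\sigma=4\sigma d\ln(14/\sigma)$. For every integer $j\ge1$ and every real $v$,*
$$\pi(11dj)\le e^{-j},\tag{1}$$
$$\pi(v)\le\pi_n(v-jc_\sigma)+e^{-j}.\tag{2}$$

The proof is in Appendix A.1.

## 3 The Constrained Expert Problem: The Optimal Leading Constant

Here $\mathcal X$ is the simplex over $N\ge2$ experts, and $f_t,g_t\in[0,1]^N$ act linearly on the learner's distribution $p_t$. Let $S_t$ be the set of experts $i$ with $g_\tau(i)=0$ for all $\tau\le t$, and let $\Delta(S_t)$ be the set of distributions supported on it. Write $L_t=\sum_{\tau\le t}f_\tau$, and let $H$ be the Shannon entropy.

### 3.1 An Online Policy and Its Guarantee

The policy follows the regularized leader on the surviving experts. It has a second regularizer, whose weight grows geometrically with the eliminated mass. For a parameter $a\in[0,1]$, set
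$$\varphi(y)=\int_0^y\ln\frac1{\max(z,a)}\,dz,\qquad \Phi(p)=1+\sum_i\varphi(p(i)),\qquad V=2+\ln\min(N,1/a).$$
The function $\varphi$ is concave and non-negative on $[0,1]$. It is at most $y\ln(1/a)$ and at most $y\ln(1/y)+y$. These bounds and a direct integration give
$$1\le\Phi\le V,\qquad \varphi(y)-y\varphi'(y)=(y-a)_+\quad(0<y\le1).\tag{3}$$

> **Algorithm 1.** Parameters: $a\in[0,1]$ and $b>0$. Put $\eta=\sqrt{8\ln N/T}$, $\lambda_0=b/V$ and
> $$J_t(p)=\langle L_t,p\rangle-H(p)/\eta+\lambda_t\big(V-\Phi(p)\big).$$
> In round $t$:
> 1. Play the minimizer $p_t$ of $J_{t-1}$ over $\Delta(S_{t-1})$.
> 2. Observe $f_t,g_t$ and compute $k_t=\sum_{i\in S_{t-1}\setminus S_t}(p_t(i)-a)_+$.
> 3. Set $\lambda_t=\lambda_{t-1}(1+k_t/V)$.

Step 1 is a separable convex program. For $a=0$ its solution is $p_t(i)\propto\exp\big(-L_{t-1}(i)/(\eta^{-1}+\lambda_{t-1})\big)$ on $S_{t-1}$, which takes $O(N)$ time.

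**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\rho=\sqrt{(T/2)\ln N}+b$.*

*(a) Algorithm 1 has regret at most $\rho$ and*
$$\mathrm{CCV}_T\le aN+(V+1)\ln\frac{V(T+\rho)}b.$$

*(b) Fix $\beta\in[1/2,1)$ and let $b=T^\beta$. If $T\to\infty$, $N/\ln T\to\infty$ and $\ln N=T^{o(1)}$, then*
$$\mathrm{CCV}^\star_T(\rho)=(1-\beta+o(1))\,\ln T\,\ln\frac N{\ln T}.$$
*Algorithm 1 attains this with $a=(\ln T)/N$. If $\ln N/\ln\ln T\to\infty$, it also does so with $a=0$.*

### 3.2 Proof of Theorem 2

Let $\Psi_t=\min_{\Delta(S_t)}J_t$. The entropy term places $p_t$ in the relative interior of $\Delta(S_{t-1})$. Hence, for $p\in\Delta(S_t)$, the difference $J_{t-1}(p)-\Psi_{t-1}$ equals the Bregman divergence
$$\frac{\mathrm{KL}(p\|p_t)}\eta+\lambda_{t-1}\sum_{i\in S_{t-1}}\Big[\varphi(p_t(i))+\varphi'(p_t(i))\big(p(i)-p_t(i)\big)-\varphi(p(i))\Big].$$
Every bracket is non-negative. For $i\notin S_t$ we have $p(i)=0$, so by (3) the sum is at least $k_t$. Pinsker's inequality gives
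$$\langle f_t,p\rangle+\mathrm{KL}(p\|p_t)/\eta\ge\langle f_t,p_t\rangle-\eta/8.$$
Moreover, $J_t(p)\ge J_{t-1}(p)+\langle f_t,p\rangle$ and $\lambda_{t-1}k_t=V(\lambda_t-\lambda_{t-1})$. Therefore
$$\Psi_t\ge\Psi_{t-1}+\langle f_t,p_t\rangle-\eta/8+V(\lambda_t-\lambda_{t-1}).$$
We have $\Psi_0\ge-(\ln N)/\eta$, and $\Psi_T\le L_T(i^\star)+\lambda_T(V-1)$ for every feasible expert $i^\star$. Summing over $t$ gives
$$\mathrm{Regret}_T(i^\star)+\lambda_T\le\frac{\ln N}\eta+\frac{\eta T}8+V\lambda_0=\rho.\tag{4}$$

**1. Bounding the regret.** Drop $\lambda_T$ from (4). Every feasible distribution is a mixture of feasible experts, so the bound holds against all of $\mathcal X^\star$.

**2. Bounding the CCV.** The regret is at least $-T$, so (4) gives $\lambda_T\le T+\rho$. Since $k_t\le1$, we have $\ln(1+k_t/V)\ge k_t/(V+1)$, and thus $\sum_tk_t\le(V+1)\ln(\lambda_T/\lambda_0)$. Each expert is eliminated at most once, so
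$$\mathrm{CCV}_T\le\sum_t\sum_{i\in S_{t-1}\setminus S_t}p_t(i)\le aN+\sum_tk_t.$$
This proves (a). In the regime of (b), $\ln(V(T+\rho)/b)=(1-\beta+o(1))\ln T$. Substituting the two values of $a$ gives the upper bounds in (b).

**3. The lower bound.** We use the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let $\theta\in(0,1)$, let $1\le K<N$ be an integer, and put $m=\lfloor(N-1)/K\rfloor$. Suppose that*
$$\frac{\rho}{\theta(1-\theta)^{K}}+K\Big(1+\frac{\ln m}\theta\Big)\le T.\tag{5}$$
*Then $\mathrm{CCV}^\star_T(\rho)\ge K\theta(1-\theta)\ln(N/K)$.*

Fix $\theta$ and take $K=\big\lfloor\ln\frac{\theta T}{2\rho}\big/\ln\frac1{1-\theta}\big\rfloor$, which is of order $\ln T$. The first term of (5) is at most $T/2$ and the second is $T^{o(1)}$. Also $K<N$ eventually, so the lemma applies.

Since $\ln\frac1{1-\theta}\le\frac\theta{1-\theta}$ and $\ln(N/K)=\ln(N/\ln T)+O(1)$, it gives
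$$\mathrm{CCV}^\star_T(\rho)\ge(1-\theta)^2(1-\beta-o(1))\ln T\,\ln\frac N{\ln T}.$$
As $\theta$ can be arbitrarily small, (b) follows. ∎

## 4 Convex Cost and Constraint Functions

We return to Assumption 3.

**Construction.** For a closed convex $S\subseteq\mathcal X$, a real $v$ and a point $x\in S$, let $U(S,v,x)$ be the supremum of $\Pr(W>v)$ over feasible martingales that start at $x$ and stay in $S$. This function takes values in $[0,1]$, equals $1$ for $v<0$, and is lower semicontinuous in $v$. Also $U(\mathcal X,v,x)\le\pi(v)$.

Take $g\in\mathcal G$, $x\in S$, $y\in S'=S\cap\{g=0\}$ and $\theta\in(0,1)$, and put $z=(1-\theta)x+\theta y$. Then
$$U(S,v,z)\ge(1-\theta)\,U(S,v,x)+\theta\,U(S',v-g(z),y).\tag{6}$$
To see this, start at $z$. With probability $1-\theta$, take an edge labelled $0$ to $x$ and continue with any feasible martingale in $S$. With probability $\theta$, take an edge labelled $g$ to $y$ and continue with any feasible martingale in $S'$.

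**Algorithm.** The policy uses $-U$, evaluated at the remaining violation budget, as a regularizer.

> **Algorithm 2.** Parameter: a budget $v\ge0$. Fix $x_0\in\mathcal X$ and put
> $$S_t=\{x\in\mathcal X:g_\tau(x)=0\text{ for all }\tau\le t\},$$
> $$F_t(x)=\sum_{\tau\le t}f_\tau(x)+\tfrac{\sqrt T}2\|x-x_0\|^2,\qquad J_t(x)=F_t(x)-3T\,U(S_t,v-Q(t),x).$$
> In round $t$, play a limit point $x_t$ of a minimizing sequence of $J_{t-1}$ on $S_{t-1}$.

Using a minimizing sequence avoids any need for continuity of $U$ in $x$. We make no claim about the running time of this policy.

**Theorem 3.** *Let Assumptions 1–3 hold and let $2\sqrt T\le\rho\le T/8$. Put $\Lambda=\ln(T/\rho)$ and $\bar q=q(\rho/(6T))$.*

*(a) Algorithm 2 with $v=\bar q$ has regret at most $\rho$ and $\mathrm{CCV}_T\le\bar q\le11d(\Lambda+3)$.*

*(b) For a universal constant $C$, both $\mathrm{CCV}^\star_T(\rho)$ and $q(\rho/T)$ lie in the interval*
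$$\Big[\Big(1-\frac{Cd\ln(d\Lambda)}\Lambda\Big)\bar q-\frac3\Lambda,\ \ \bar q\Big].$$

*(c) For a constant $C_d$ depending only on $d$, this interval has length at most $C_d\Lambda^{-1/(d+1)}\ln^2\Lambda$. Hence, for fixed $d$ and $\rho=o(T)$,*
$$\mathrm{CCV}^\star_T(\rho)=q(\rho/T)+o(1),$$
*uniformly in $\mathcal X$ and $\mathcal G$, and Algorithm 2 attains this value up to $o(1)$.*

Part (b) also applies in growing dimension. It gives a relative error $o(1)$, apart from the term $3/\Lambda$, whenever $d=o(\Lambda/\ln\Lambda)$.

**Analysis.** Let $\Psi_t=\inf_{S_t}J_t$, and let $x^i\to x_t$ be a minimizing sequence of $J_{t-1}$. Fix $y\in S_t$ and $\theta\in(0,1)$, and put $z^i=(1-\theta)x^i+\theta y$. Strong convexity of $F_{t-1}$ and (6) give
$$\begin{aligned}\Psi_{t-1}\le J_{t-1}(z^i)\le{}&(1-\theta)J_{t-1}(x^i)-\tfrac{\sqrt T}2\theta(1-\theta)\|y-x^i\|^2\\&+\theta\Big[F_{t-1}(y)-3T\,U\big(S_t,v-Q(t-1)-g_t(z^i),y\big)\Big].\end{aligned}$$
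Let $i\to\infty$, subtract $(1-\theta)\Psi_{t-1}$, divide by $\theta$, and let $\theta\to0$. Both limits preserve the inequality, because $g_t$ is continuous and $U$ is lower semicontinuous in its second argument. We obtain
$$F_{t-1}(y)-3T\,U(S_t,v-Q(t),y)\ge\Psi_{t-1}+\tfrac{\sqrt T}2\|y-x_t\|^2.$$
Add the inequality $f_t(y)\ge f_t(x_t)-\|y-x_t\|$ and take the infimum over $y$. This gives
$$\Psi_t\ge\Psi_{t-1}+f_t(x_t)-\frac1{2\sqrt T}.$$
At the start, $\Psi_0\ge-3T\pi(v)$. At the end, for every $x^\star\in\mathcal X^\star$,
$$\Psi_T\le J_T(x^\star)\le\sum_tf_t(x^\star)+\tfrac{\sqrt T}2-3T\,\mathbf 1\{Q(T)>v\}.$$
Summing over $t$ yields
$$\mathrm{Regret}_T(x^\star)+3T\,\mathbf 1\{Q(T)>v\}\le\sqrt T+3T\pi(v).\tag{7}$$

**1. Bounding the regret.** For $v=\bar q$ we have $\pi(v)\le\rho/(6T)$. The right side of (7) is then at most $\sqrt T+\rho/2\le\rho$.

**2. Bounding the CCV.** If $Q(T)>\bar q$, the left side of (7) is at least $2T>\rho$, which is impossible. By (1), $\bar q\le11d\lceil\Lambda+\ln6\rceil\le11d(\Lambda+3)$. This proves (a). Together with the monotonicity of $q$, it also gives the upper end of the interval in (b).

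**3. The lower bound.** We need two lemmas, both proved in Appendix A.2. The first says that linear costs can force a learner to follow any sparse martingale.

**Lemma 2 (Forcing).** *Suppose a policy guarantees regret at most $\rho$ and CCV at most $u$. For every integer $1\le n\le T/2$ and every $\varepsilon>0$,*
$$\pi_n(u+\varepsilon)\le\frac{2n}\varepsilon\cdot\frac\rho T.$$

The second recovers the lost factor $2n/\varepsilon$. It shows that giving up a small fraction of the violation makes a rare event much more likely.

**Lemma 3 (Shortcut).** *Let $n,k\ge1$ be integers, let $\varepsilon\in(0,1)$, and let $v>0$ satisfy $\pi_n(v)>0$. Then*
$$\pi_n\big((1-1/k)v-\varepsilon\big)\ge(\varepsilon/n)^2\,\pi_n(v)^{1-1/k}.$$

Note that $\Lambda>2$, and set
$$\varepsilon=\frac1\Lambda,\quad \sigma=(48d\Lambda^2)^{-2},\quad n=\lfloor(3/\sigma)^d\rfloor,\quad j=\lceil\Lambda\rceil+3,\quad \ell=\ln\big(30(n/\varepsilon)^3\big).$$
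Then $2\ell\le Cd\ln(d\Lambda)$ for a universal $C$. It therefore suffices to prove the lower bound $(1-2\ell/\Lambda)\bar q-3\varepsilon$.

This bound is trivial if $\ell>\Lambda$ or $\bar q\le\varepsilon$, so assume that neither holds. Put $k=\lfloor\Lambda/\ell\rfloor\ge1$. Then $1/k\le2\ell/\Lambda$ and $30n\le e^\ell\le T$.

Take any $v\in(\varepsilon,\bar q)$, so that $\pi(v)>e^{-\Lambda}/6$. Since $\ln y\le\sqrt y$, we have $c_\sigma\le16d\sqrt\sigma$. With $j\le3\Lambda$, this gives $jc_\sigma\le\varepsilon$. By (2),
$$\pi_n(v-\varepsilon)\ge e^{-\Lambda}/6-e^{-\Lambda-3}\ge e^{-\Lambda}/10.$$
Let $v'=(1-1/k)(v-\varepsilon)-\varepsilon$. Lemma 3 and the inequality $\Lambda/k\ge\ell$ give
$$\pi_n(v')\ge\Big(\frac\varepsilon n\Big)^2e^{\Lambda/k}\,\frac{e^{-\Lambda}}{10}\ge\frac{3n}\varepsilon\cdot\frac\rho T.$$
Comparing with Lemma 2, any policy with regret at most $\rho$ and CCV at most $u$ has $u+\varepsilon>v'$. Also $\pi(v')>\rho/T$, so $q(\rho/T)\ge v'$. Letting $v\uparrow\bar q$ shows that $u$ and $q(\rho/T)$ are both at least $(1-1/k)\bar q-3\varepsilon$. This proves (b).

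**4. The length of the interval.** An $n$-sparse martingale has $W\le n$, so $\pi_n(n)=0$. Apply (2), now with $\sigma=\Lambda^{-1/(d+1)}$ and $j=\lceil\Lambda+\ln6\rceil$. It gives
$$\bar q\le(3/\sigma)^d+jc_\sigma=O_d\big(\Lambda^{d/(d+1)}\ln\Lambda\big).$$
Substituting this into (b) proves (c). ∎

## 5 Convex Costs and Smooth Constraint Functions

For smooth constraints, a first-order policy suffices and the dimension plays no role.

**Assumption 4 (Smoothness).** The set $\mathcal X$ has diameter $D$. Each $f_t$ is convex and has a subgradient $\nabla f_t(x)$ of norm at most $G$ at every $x\in\mathcal X$. Each $g_t$ is convex, non-negative and $M$-smooth on $\mathbb R^d$.

Evaluating the smoothness inequality at $x-\nabla g_t(x)/M$ gives the standard bound
$$\|\nabla g_t(x)\|^2\le2Mg_t(x).\tag{8}$$
The small-loss bound behind [1, Theorem 5] uses this property for the costs as well. In that case, Assumption 1 lets us take $G=\sqrt{2M}$.

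> **Algorithm 3.** Put $V=4MD^2$ and $\lambda_0=GD\sqrt T/V$, and pick any $x_1\in\mathcal X$. After round $t$, set
> $$\lambda_t=\lambda_0e^{Q(t)/(2V)},\qquad \eta_t=\big(8M\lambda_t+G\sqrt{2T}/D\big)^{-1},$$
> $$\nabla_t=\nabla f_t(x_t)+2\lambda_t\nabla g_t(x_t),\qquad x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\eta_t\nabla_t).$$

**Theorem 4.** *Under Assumptions 2 and 4, Algorithm 3 satisfies*
$$\mathrm{Regret}_T(x^\star)\le(1+\sqrt2)GD\sqrt T,\qquad \mathrm{CCV}_T\le8MD^2\ln(\sqrt T+4).$$
*Conversely, let $1\le\rho\le T/8$ and $K=\lfloor\log_2(T/\rho)\rfloor-2$. On the simplex in $\mathbb R^{K+1}$, with $G=1$ and $M=2$, we have $\mathrm{CCV}^\star_T(\rho)\ge K/4$.*

*Proof.* Apply the standard bound for gradient descent with non-increasing step sizes [14] to the functions $f_t+2\lambda_tg_t$. Since $g_t(x^\star)=0$, it reads
$$\mathrm{Regret}_T(x^\star)+2\sum_t\lambda_tg_t(x_t)\le\frac{D^2}{2\eta_T}+\sum_t\frac{\eta_t}2\|\nabla_t\|^2.$$
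By (8) and $8M\lambda_t\eta_t\le1$, the $t$-th summand on the right is at most $\eta_tG^2+\lambda_tg_t(x_t)$. From $e^{-y}\ge1-y$ we get $\lambda_tg_t(x_t)\ge2V(\lambda_t-\lambda_{t-1})$. Finally,
$$\frac{D^2}{2\eta_T}=V\lambda_T+GD\sqrt{T/2},\qquad\sum_t\eta_tG^2\le GD\sqrt{T/2}.$$
Combining these facts gives
$$\mathrm{Regret}_T(x^\star)+GD\sqrt T\,e^{Q(T)/(2V)}\le(2+\sqrt2)GD\sqrt T.$$
The regret bound follows from $Q(T)\ge0$. The CCV bound follows from $\mathrm{Regret}_T(x^\star)\ge-GDT$.

For the converse, run the adversary of Lemma 1 with $N=K+1$ and $\theta=1/2$. Then $m=1$ and (5) holds. In phase $k$ the nonzero cost is $1-x(k)$. Replace the constraint $x(k)$ by $x(k)^2$, which is $2$-smooth and has the same zero set. All $K$ phases are still completed, and each ends with a violation of at least $1/4$. ∎

## 6 Conclusion

In fixed dimension, the least violation compatible with regret $\rho$ is a martingale quantile at level $\rho/T$, up to a vanishing error. For experts, the exponent $\beta$ of the regret enters the optimal violation as the factor $1-\beta$.

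Several questions remain. We have no closed form for $q$ when $\mathcal G$ contains all Lipschitz convex constraints, and no efficient implementation of Algorithm 2. We also leave open the leading constants for smooth constraints and for experts with $N$ of order $\ln T$.

## Appendix

### A.1 Proof of Theorem 1

Fix a feasible martingale, and let $Z_s\subseteq\mathcal X$ be the common zero set of $h_1,\dots,h_s$. Call step $s$ *deep* if $\max_{Z_{s-1}}h_s>\sigma$, and *shallow* otherwise. Let $W'$ be the part of $W$ contributed by shallow steps.

We use the usual volume bound: a subset of $\mathcal X$ whose pairwise distances exceed $r$ has at most $(1+2/r)^d$ points.

**Deep steps are few.** For each deep step, pick $z_s\in Z_{s-1}$ with $h_s(z_s)>\sigma$. This point is at distance more than $\sigma$ from $Z_s$, which contains all points picked later. So each path has at most $n$ deep steps.

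**The mean of $W'$.** Let $\mu_s$ be the conditional law of $Y_m$ given the first $s$ steps. It has mean $Y_s$ and is supported on $Z_s$. For a shallow step, Jensen's inequality gives
$$h_s(Y_{s-1})\le\int h_s\,d\mu_{s-1}=\int_0^\sigma\mu_{s-1}\{h_s>\gamma\}\,d\gamma.$$

Fix $\gamma\in(0,\sigma]$. Using a maximal $\gamma/2$-separated set, partition $\mathcal X$ into at most $(5/\gamma)^d$ cells of diameter at most $\gamma$. Let $p_s$ be the vector of $\mu_s$-masses of the cells. This is a martingale.

Let $\kappa_s$ be the total $p_{s-1}$-mass of the cells on which $p_s$ vanishes. A cell that meets $\{h_s>\gamma\}$ contains no zero of $h_s$. Hence
$$\mu_{s-1}\{h_s>\gamma\}\le\kappa_s\le-\ln(1-\kappa_s)\le\mathrm{KL}(p_s\|p_{s-1}).$$
The martingale property gives $\mathbb E\,\mathrm{KL}(p_s\|p_{s-1})=\mathbb E[H(p_{s-1})-H(p_s)]$. These terms sum to at most $d\ln(5/\gamma)$. Integrating over $\gamma$,
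$$\mathbb EW'\le m_\sigma:=\sigma d\ln(5e/\sigma).$$
The same argument, started at any node, bounds the conditional mean of the remaining shallow violation by $m_\sigma$.

**The tail of $W'$.** Note that $c_\sigma\ge e\,m_\sigma+\sigma$. Markov's inequality gives $\Pr(W'>c_\sigma)\le1/e$. When the running shallow violation first exceeds $(j-1)c_\sigma$, it overshoots by at most $\sigma$. By Markov's inequality again, it then exceeds $jc_\sigma$ with conditional probability at most $1/e$. By induction,
$$\Pr(W'>jc_\sigma)\le e^{-j}.$$

For $\sigma=1$ every step is shallow and $c_1<11d$, which proves (1). For general $\sigma$, replace the function on each shallow step by zero. The result is an $n$-sparse feasible martingale with violation $W-W'$. A union bound gives (2). ∎

### A.2 Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Fix a deterministic policy that guarantees regret at most $\rho$. Any input can be continued with zero functions, so the guarantee holds at every time, against every expert that is still feasible.

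Form $K$ disjoint groups of $m$ experts, and keep one further expert as a spare. In phase $k$, let $A$ be the surviving part of group $k$. The adversary plays two kinds of rounds.

- *Waiting.* If $p_t(A)<\theta$, the cost is $0$ on $A$ and $1$ elsewhere, and the constraint is zero.
- *Elimination.* Otherwise the cost is zero. The constraint is the indicator of the $\lceil\theta|A|\rceil$ heaviest members of $A$, which then leave $A$.

The phase ends when $A$ is empty. After phase $K$ all functions are zero. The spare is always feasible.

*All phases finish.* Let $w_k$ be $\rho$ minus the regret against the spare after phase $k$, with $w_0=\rho$. Before phase $k$, the members of group $k$ have had the same costs as the spare.

Each waiting round raises the regret against the members of $A$ by more than $1-\theta$. Phase $k$ therefore has at most $w_{k-1}/(1-\theta)$ waiting rounds. Each of them lowers the regret against the spare by less than $\theta$, so $w_k\le w_{k-1}/(1-\theta)$. The total number of waiting rounds is thus at most
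$$\sum_{k=1}^K\frac\rho{(1-\theta)^{k}}\le\frac\rho{\theta(1-\theta)^K}.$$
Each elimination multiplies $|A|$ by at most $1-\theta$, so a phase has at most $1+(\ln m)/\theta$ eliminations. By (5), all phases finish within the horizon.

*Violation in a phase.* An elimination that removes $r=\lceil\theta s\rceil$ of $s$ survivors causes violation at least $\theta r/s$. Since $s-r+1>(1-\theta)s$,
$$\frac{\theta r}s\ge\theta(1-\theta)\sum_{i=s-r+1}^s\frac1i.$$
Over a phase, these sums add up to $\sum_{i\le m}1/i\ge\ln(m+1)\ge\ln(N/K)$. Adding the $K$ phases proves the lemma. ∎

**Proof of Lemma 2.** Fix the deterministic policy and an $n$-sparse feasible martingale. The adversary walks down a random path and keeps a pointer $s$, initially $0$. In round $t$ it knows $x_t$ and proceeds as follows.

1. While $s<m$ and $\|x_t-Y_s\|\le\varepsilon/n$, it increases $s$ by one. As soon as this uncovers a nonzero $h_s$, it presents $f_t=0$ and $g_t=h_s$, and the round ends.
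2. If the loop stops without uncovering a nonzero function, it presents $g_t=0$ and $f_t(x)=\langle e_t,x-Y_s\rangle$. Here $e_t$ is the unit vector along $x_t-Y_s$, or zero if the two points coincide.

The pointer at the end of round $t$ is a stopping time, and $f_t$ is determined by the path up to that time. Optional stopping gives $\mathbb Ef_t(Y_m)=0$. The point $Y_m$ satisfies every presented constraint, so the regret guarantee gives
$$\rho\ge\mathbb E\sum_tf_t(x_t).$$
Every term $f_t(x_t)$ is non-negative.

Now suppose that $W>u+\varepsilon$. If the pointer reached $m$, every nonzero $h_s$ would have been presented against an action within $\varepsilon/n$ of $Y_{s-1}$. The CCV would then be at least $W-\varepsilon>u$, contrary to the guarantee.

So on this event the pointer never reaches $m$. At most $n$ rounds end in step 1, and each of the others has $f_t(x_t)>\varepsilon/n$. Therefore
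$$\rho\ge(T-n)\,\frac\varepsilon n\,\Pr(W>u+\varepsilon).$$
Use $T-n\ge T/2$ and take the supremum over martingales. ∎

**Proof of Lemma 3.** Fix an $n$-sparse feasible martingale for which $E=\{W>v\}$ has probability $p>0$. For a node $a$, let $\Pr(a)$ be the probability of visiting it, and let $P(a)=\Pr(E\mid a)$.

*Choosing a segment to skip.* Let $a_0$ be the root. For $1\le i\le k$, let $a_i$ be the first node of the random path at which the accumulated violation exceeds $iv/k$, if there is one. On $E$ all these nodes exist and $P(a_k)=1$, so
$$\prod_{i=1}^k\frac{P(a_i)}{P(a_{i-1})}=\frac1p.$$
By the AM–GM inequality, the average of the $k$ ratios is at least $p^{-1/k}$ on $E$. Hence some fixed index $i$ satisfies
$$\mathbb E\Big[\mathbf 1_E\,\frac{P(a_i)}{P(a_{i-1})}\Big]\ge p^{1-1/k}.$$

Let $\mathcal A$ be the set of possible values $a$ of $a_{i-1}$ with $P(a)>0$. No member of $\mathcal A$ lies below another. For $a\in\mathcal A$, let $b(a)$ maximize $P$ among the possible values of $a_i$ given $a_{i-1}=a$. Since $\Pr(E,\ a_{i-1}=a)=\Pr(a)P(a)$, we get
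$$\sum_{a\in\mathcal A}\Pr(a)\,P(b(a))\ge p^{1-1/k}.\tag{9}$$

*Rebuilding the tree.* Put $\theta=\varepsilon/n$. If $b(a)=a$, leave the subtree at $a$ unchanged. Otherwise write $b=b(a)$, let $b^-$ be its parent, and replace the subtree below $a$ as follows.

- From $a$, go with probability $1-\theta$ to a leaf with point $Y(a)$, and with probability $\theta$ to a new node $c$. Both edges carry the zero function.
- From $c$, go with probability $1-\theta$ along a zero edge to a leaf with point $Y(b^-)$. With probability $\theta$, go to $b$ along an edge carrying the original function of the edge $(b^-,b)$. Keep the subtree at $b$.

Recompute all internal points as means of their children. Every leaf point satisfies the constraints on its new path, because these form a subset of the constraints on the path to the original node with that point. The new tree is therefore an $n$-sparse feasible martingale.

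As $\mathcal X$ has diameter at most $1$, the point at $c$ is within $\theta$ of $Y(b^-)$. The points at the nodes of $\mathcal A$ and at their ancestors move by at most $\theta$. All other retained points stay fixed.

*Counting the violation.* Consider a new path that visits some $a\in\mathcal A$, visits $b(a)$, and ends at an original leaf belonging to $E$. By (9), such paths have total probability at least $\theta^2p^{1-1/k}$.

Compared with the original path to the same leaf, it may lose the violation between $a$ and $b^-$. This is at most $v/k$, since the accumulated violation is at least $(i-1)v/k$ at $a$ and at most $iv/k$ at $b^-$. It also loses at most $\theta$ on each of at most $n$ nonzero edges. Its violation therefore exceeds $v-v/k-\varepsilon$.

Taking the supremum over the original martingale completes the proof. ∎
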